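# Separation Algorithms and Extended Formulations for Rational Polytopes in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a polytope in three dimensions whose vertices have rational coordinates of at most $n$ bits. It may have exponentially many facets. Suppose that its separation problem can be solved in polynomial time. We prove that the polytope is then a projection of a polyhedron defined by $n^{O(\log n)}$ inequalities. Thus there exists a linear program of quasi-polynomial size that can take the place of the separation algorithm; in variable dimension this is known to be false. With no assumption on separation, the same construction needs $\sqrt N\,n^{O(1)}$ inequalities for a polytope with $N$ vertices, which is best possible up to the factor $n^{O(1)}$. As an example, the convex hull of the integer points in a three-dimensional ball of integer radius $R$ about the origin has a formulation with $(\log R)^{O(\log\log R)}$ inequalities.

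## 1 Introduction

There are two general ways to optimize over a polytope with exponentially many facets. One is to find a separation algorithm and use the ellipsoid method, as developed by Grötschel, Lovász and Schrijver [6]. The other is to find an *extended formulation*, that is, a polyhedron with few inequalities which projects onto the polytope. The least number of inequalities in such a formulation of $\mathcal P$ is its *extension complexity* $\mathrm{xc}(\mathcal P)$. A small formulation with small coefficients gives a fast separation algorithm. The converse is false: Rothvoß [18] proved that the matching polytope has exponential extension complexity.

Norton, Plotkin and Tardos [15] studied separation in *fixed* dimension. They showed that a separation algorithm whose comparisons are linear in the input point can be turned into an optimization algorithm with polynomial overhead. In their applications to linear programming, the low-dimensional set is always a projection of a linear program of polynomial size, and the separation algorithm works by solving that program. This suggests a question. In fixed dimension, is every polytope with a fast separation algorithm a projection of a small linear program? The recently announced strongly polynomial algorithms for linear programming (see [13]) add to the interest of the question, since they take an explicit list of inequalities as input.

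The known upper bounds in fixed dimension do not use algorithms. Ben-Tal and Nemirovski [3] used symmetry to describe regular $N$-gons by $O(\log N)$ inequalities; see also [5]. Fiorini, Rothvoß and Tiwary [5] showed that some $N$-gons with coordinates of $O(\log N)$ bits need $\Omega(\sqrt{N/\log N})$ inequalities. Shitov [19] proved that $O(N^{2/3})$ suffice for every $N$-gon. Kwan, Sauermann and Zhao [11] obtained $O(\sqrt N)$ for polygons inscribed in a circle and for random polytopes, and suggested that this bound may hold for all polytopes of fixed dimension. We know of no earlier sublinear worst-case bound in dimension three, even for coordinates of $O(\log N)$ bits.

In this paper we answer the question in dimension three, up to a quasi-polynomial bound. Let $\mathcal P\subseteq\mathbf R^3$ be a polytope whose vertices have rational coordinates of at most $n$ bits. We prove that if $\mathcal P$ has a polynomial time separation algorithm, then

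$$\mathrm{xc}(\mathcal P)\le n^{O(\log n)}.$$

We also prove, with no algorithmic assumption, that if $\mathcal P$ has $N$ vertices then

$$\mathrm{xc}(\mathcal P)\le \sqrt N\,n^{O(1)}.$$

For coordinates of polylogarithmic length, this is the bound suggested in [11] up to a polylogarithmic factor. Unlike [15], we do not require the separation algorithm to be linear, but we do need the bound on the length of the vertices. We prove only that the formulations exist, and we make no claim in higher dimensions.

The construction turns the polytope into a function $g(s,t)$ which is convex in $s$ and concave in $t$. Vertices become lines above its graph, facets become lines below it, and a slack is the vertical distance between two such lines. We cover the $(s,t)$-plane by a tree of cells on which $g$ is nearly bilinear. Each line comes near the graph in only polynomially many cells. The deepest cell shared by two lines exhibits their slack as a short sum of nonnegative products. A small formulation cannot test two cells for equality, so it compares short colors and sometimes errs. The main geometric step is to choose the colors so that errors occur only where the slack is large enough to pay for them.

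Several ingredients have earlier sources. The function $g$ is a partial conjugate [16]. Drawing the vertices and faces of a planar map as axis-parallel segments is familiar from [17], and our cells play the role that Macbeath regions play in [1]. Charging errors to the large slack between distant parts of a polytope is also the idea of [11,19]. Hrubeš [7] bounded nonnegative rank by circuit size, in the form of our Lemma 2.1 but with a multiplier that may be exponentially large. To keep the multiplier constant we use a low-degree encoding of the computation, following Feige and Kilian [4] and Kalai, Raz and Rothblum [10]; see [9] for a use of this device in linear programming. Lemma 2.2 combines a square-root bound like that of Hrubeš and Talebanfard [8] with the hashing method of [14].

We mention three consequences. Three-dimensional projections of the matching polytope, under rational maps of polynomial length, have quasi-polynomial formulations. Every fixed convex body in $\mathbf R^3$ with a polynomial time separation algorithm can be approximated within $\epsilon$ by a formulation whose size is quasi-polynomial in $\log(1/\epsilon)$. Finally, a strong lower bound for an explicit three-dimensional polytope with short coordinates would imply a circuit lower bound.

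Section 2 contains the facts about nonnegative rank that we need. Section 3 constructs the cells. Section 4 uses them to prove the two bounds, and Section 5 gives the applications.

## 2 Stable Functions

In this section we bound the change of a function by the change of its argument, in a form that has small nonnegative rank. We begin with some definitions.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it. The *slack matrix* of a polytope $\{z: Az\le b\}$ has the entry $b_i-A_iv$ for each vertex $v$ and inequality $i$. Yannakakis [20] showed that the extension complexity is at most the nonnegative rank of the slack matrix.

From now on **all products of matrices are entrywise**, and a scalar stands for a constant matrix. We write $M\preceq M'$ if $M'-M$ has small nonnegative rank. Each proof will say what "small" means. We use the following rules.

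- Nonnegative rank is subadditive under sums and submultiplicative under products.
- A nonnegative matrix with $r$ distinct rows, or $r$ distinct columns, has nonnegative rank at most $r$.
- An inequality may be proved separately on the blocks of a partition into submatrices.
- If $\pm M\preceq M'$ and $f$ is a function of the row, or of the column, with values in $[-1,1]$, then $\pm fM\preceq M'$. Indeed, $M'-fM=\frac{1+f}2(M'-M)+\frac{1-f}2(M'+M)$.

Let $\Omega\subseteq\{0,1\}^\ell$. The matrices in this section are indexed by pairs $(\omega,\omega')\in\Omega\times\Omega$. Let $\Delta$ be the matrix of Hamming distances. For a function $\gamma$ on $\Omega$, let $D[\gamma]$ have the entry 1 if $\gamma(\omega)\ne\gamma(\omega')$, and 0 otherwise. A Boolean function $\gamma$ is $(\Lambda,r)$-*stable* if $\Lambda\Delta-D[\gamma]$ has nonnegative rank at most $r$.

**Lemma 2.1** A function computed by a Boolean circuit of fan-in two with $m\ge2$ gates, counting the inputs, is $(2,m^{O(\log m)})$-stable.

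*Proof:* Here small means $m^{O(\log m)}$. Let $\gamma_1,\dots,\gamma_m$ be the gates in topological order, with the inputs first and the output last. Put $k=\lceil\log_2m\rceil$, take a field $\mathbf F$ with $8mk\le|\mathbf F|\le16mk$, and let $\eta=k/|\mathbf F|$. Assign distinct multilinear monomials $\mu_i(z_1,\dots,z_k)$ to the gates. For $z\in\mathbf F^k$ let $f_{j,z}=\sum_{i\le j}\gamma_i\mu_i(z)$, and let $N_j$ be the average of $D[f_{j,z}]$ over all $z$.

Fix $i\le j$. Substitute values for $z_1,\dots,z_e$, and let $c_e$ be the resulting coefficient of the part of $\mu_i$ in the remaining variables. Then $c_0=\gamma_i$ and $c_k=f_{j,z}$. Moreover $c_e=c'+z_ec''$, where $c'$ and $c''$ do not depend on $z_e$ and one of them is $c_{e-1}$. If $c_{e-1}$ differs at $\omega$ and $\omega'$, then $c_e$ agrees there for at most one value of $z_e$. Hence

$$\mathop{\mathrm{avg}}_{z_e}D[c_e]-D[c_{e-1}]+1/|\mathbf F|$$

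is nonnegative, and it has at most $|\mathbf F|^2$ distinct rows. Averaging over $z_1,\dots,z_{e-1}$ and summing over $e$ gives $D[\gamma_i]\preceq N_j+\eta$. Multiplying by $D[\gamma_i]$, we obtain

$$D[\gamma_i](1-N_j)\preceq\eta D[\gamma_i]\qquad\text{and hence}\qquad(1-\eta)D[\gamma_i]\preceq N_j. \tag{1}$$

For an input gate we have $D[f_{j,z}]\preceq D[f_{j-1,z}]+D[\gamma_j]$, so $N_\ell\preceq\Delta$. If gate $j$ reads gates $i$ and $i'$, then

$$D[f_{j,z}]\preceq D[f_{j-1,z}]+(1-D[f_{j-1,z}])(D[\gamma_i]+D[\gamma_{i'}]).$$

In both cases the difference is nonnegative and has at most $4|\mathbf F|$ distinct rows. Averaging and using (1), we get $N_j\preceq\frac{1+\eta}{1-\eta}N_{j-1}$. Therefore $D[\gamma_m]\preceq(1-\eta)^{-2m-1}\Delta\preceq2\Delta$. ■

**Lemma 2.2** Every Boolean function $\gamma$ on $\Omega$ is $(O(\ell^2),\sqrt{|\Omega|}\,\ell^{O(1)})$-stable.

*Proof:* Here small means $\sqrt{|\Omega|}\,\ell^{O(1)}$. Choose $e$ with $2|\Omega|\le4^e<8|\Omega|$. Under a random linear map $\mathbf F_2^\ell\to\mathbf F_2^{2e}$, a given element collides with another one with probability at most $1/2$. So some map $h_1$ leaves at least half of the elements without a collision. Remove these elements and repeat. This gives maps $h_1,\dots,h_j$ with $j\le\ell+1$.

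There are Boolean tables $T_i$ such that $\gamma=\sum_iT_i(h_i) \bmod 2$ on $\Omega$. To find them, start with zero tables. For $i=j,\dots,1$, use $T_i$ to correct the values of the elements removed in round $i$. This does not affect elements removed later.

Consider one table $T$, and split its map into halves $a,b$ of $e$ bits each. Let primes denote values at $\omega'$. The matrices

$$D[b]\pm\big(T(a,b)-T(a,b')\big)\qquad\text{and}\qquad D[a]\pm\big(T(a,b')-T(a',b')\big)$$

are nonnegative. The first have at most $2^e$ distinct columns, and the second at most $2^e$ distinct rows. Add them, and treat separately the four blocks on which $T(a,b)$ and $T(a',b')$ are constant. This gives $D[T(a,b)]\preceq D[a]+D[b]$.

Next, $D[a]\preceq\sum_iD[a_i]$, where the $a_i$ are the bits of $a$. Repeated use of $D[f\oplus f']\preceq D[f]+D[f']$ shows that $D[a_i]\preceq\Delta$, and then that $D[\gamma]\preceq2ej\Delta$. ■

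The last lemma passes from Boolean to rational values.

**Lemma 2.3** Let $\gamma:\Omega\to[-1,1]$ be rational, and suppose that the denominators $d$ of $(\gamma+1)/3$ are less than $2^{B-1}$. Write $(\gamma+1)/3=2^{-B}(c+e/d)$ with integers $0\le c<2^B$ and $0\le e<d$. If all bits of $c,d,e$ are $(\Lambda,r)$-stable, then the matrices $6\Lambda\Delta\pm(\gamma(\omega)-\gamma(\omega'))$ have nonnegative rank $O(B(r+\ell))$.

*Proof:* Summing over bits gives $\pm(c-c')\preceq2^B\Lambda\Delta$. In the same way $\pm(d-d')$ and $\pm(e-e')$ are bounded by $2^{B-1}\Lambda\Delta$. Now use

$$\frac ed-\frac{e'}{d'}=\frac1d\,(e-e')-\frac1d\cdot\frac{e'}{d'}\,(d-d')$$

and the last of the four rules. ■

## 3 Cells for a Saddle Function

In this section we replace the polytope by a function of two variables and study the regions on which this function is nearly bilinear. Let $\mathcal P\subseteq\mathbf R^3$ have $N$ vertices, with rational coordinates of at most $n$ bits. A rational number is *short* if its length is bounded by a fixed polynomial in $n$.

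The polytope is described by $O(N)$ inequalities with short coefficients. Divide them into six classes according to a variable that occurs in the inequality and the sign of its coefficient. It suffices to treat one class, say the inequalities $z_3\ge p_0+p_1z_1+p_2z_2$. After an affine change of coordinates with short coefficients, we may assume that $0\le z_1<1$ on $\mathcal P$ and that $0\le p_2<1$ throughout the class. Let $C$ be a short upper bound on all $|p_1|$, and define

$$g(s,t)=\min_{z\in\mathcal P}\ \big(z_3-tz_2+C|s-z_1|\big).$$

This function is finite on $\mathbf R^2$, convex in $s$ and concave in $t$. For short $s$ and $t$, the functions $g(s,\cdot)$ and $g(\cdot,t)$ are piecewise affine, and their pieces have short coefficients.

An *upper line* is a pair $x=(s,\alpha)$, where $s\in[0,1)$ and $\alpha$ is an affine function with $\alpha\ge g(s,\cdot)$. A *lower line* is a pair $y=(t,\beta)$, where $t\in[0,1)$ and $\beta$ is affine with $\beta\le g(\cdot,t)$. Their slack is

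$$S(x,y)=\alpha(t)-\beta(s)\ge0.$$

A vertex $v$ gives the upper line with $s=v_1$ and $\alpha(t)=v_3-tv_2$. An inequality gives the lower line with $t=p_2$ and $\beta(s)=p_0+p_1s$. For these lines $S(x,y)$ is the usual slack.

An affine majorant of $g(s,\cdot)$ is a convex combination of two of its pieces plus a nonnegative constant, and similarly for minorants. We may therefore replace each line by two pieces, at the cost of adding 2 to the nonnegative rank. From now on $S$ denotes the resulting matrix. It has $O(N)$ rows and columns, and all its lines are pieces.

Multiply $g$ and the lines by a short power of two, so that $|g|\le1/4$ and $g$ is 1-Lipschitz in each variable on $[-128,129]^2$, and so that $|\alpha|,|\beta|\le1/4$ on $[0,1]$. Exchanging $s$ with $t$ and $g$ with $-g$ exchanges the two kinds of lines. All statements below also hold in this transposed form.

For a point $q=(s,t)$ define the second differences

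$$H_q(a)=g(s+a,t)+g(s-a,t)-2g(s,t),\qquad V_q(b)=2g(s,t)-g(s,t+b)-g(s,t-b).$$

Both are nonnegative and convex, and they vanish at 0. In particular $H_q(\mu a)\le\mu H_q(a)$ for $0\le\mu\le1$. By *bilinear* we mean affine in each variable separately.

**Lemma 3.1** If $H_q(a)+V_q(b)\le\eta$, then on the box $q+[-a,a]\times[-b,b]$ the function $g$ is within $2\eta$ of the bilinear function that agrees with it at the corners.

*Proof:* Take $q=(0,0)$. For $0\le b'\le b$, expanding the definitions gives

$$H_{(0,b')}(a)+H_{(0,-b')}(a)+V_{(a,0)}(b')+V_{(-a,0)}(b')=2H_q(a)+2V_q(b')\le2\eta.$$

Hence each term on the left is at most $2\eta$. A convex function on an interval lies below its chord by at most its second difference over that interval. So on every horizontal section of the box, $g$ lies below its chord by at most $2\eta$. On the two vertical sides it lies above its chord by at most $2\eta$. The two errors have opposite signs, and the claim follows. ■

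Put $\epsilon_k=2^{-k}$. A *dyadic rectangle* is a product $Q=I\times J$ of half-open dyadic intervals. We write $w(Q)$ and $h(Q)$ for its width and height, and $3Q=3I\times3J$ for the closed concentric rectangle three times as large. Let $g_Q$ be the bilinear function that agrees with $g$ at the corners of $3Q$.

**Lemma 3.2** There is a tree of dyadic rectangles, called *cells*, with root $[0,1)^2$. The children of a cell divide it into a uniform grid of size at most $64\times64$. Every cell $Q$ of depth $k$ has the following properties.

(a) $|g-g_Q|\le\epsilon_k/16$ on $3Q$.

(b) If $q\in Q$, $0<a\le1$, $\Gamma\ge1$ and $H_q(a)\le\Gamma\epsilon_k$, then $w(Q)\ge2^{-18}a/\Gamma$. The same holds for $V_q$ and $h(Q)$.

(c) Both sides of $Q$ are at least $2^{-18}\epsilon_k$, and its children can be found with $O(k+1)$ evaluations of $g$.

*Proof:* Let $a_k(q)$ be the largest power of two $a\le128$ with $H_q(a)\le\epsilon_k$. Define $b_k(q)$ in the same way from $V_q$. On the root we have $a_0=128$, $a_k/2\le a_{k+1}\le a_k$ and $a_k\ge\epsilon_k/2$.

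These numbers vary slowly. Suppose that $q'$ is within $a_k(q)/2$ of $q$ horizontally and within $b_k(q)/2$ vertically. Lemma 3.1 gives $H_{q'}(a_k(q)/2)\le16\epsilon_k$, so $a_k(q')\ge a_k(q)/32$. Likewise $b_k(q')\ge b_k(q)/32$. If the two distances are at most $a_k(q)/64$ and $b_k(q)/64$, we can then exchange $q$ and $q'$. In that case both ratios lie between $1/32$ and $32$.

We maintain the invariant

$$2^{-17}a_k(q)\le w(Q)\le2^{-7}a_k(q)\qquad\text{for all }q\in Q,$$

and its analogue for heights. It holds at the root. If $Q$ has center $q_0$, give its children the width $\min\{w(Q),2^{-12}a_{k+1}(q_0)\}$, and choose their height in the same way. The new width is at least $w(Q)/64$. By the previous paragraph, $a_{k+1}(q)$ is within a factor 32 of $a_{k+1}(q_0)$ throughout $Q$, so the invariant is preserved.

The upper bound in the invariant gives $H_{q_0}(3w(Q)/2)+V_{q_0}(3h(Q)/2)\le\epsilon_k/32$, and (a) follows from Lemma 3.1. The hypothesis of (b) implies $a_k(q)\ge a/(2\Gamma)$. Thus (b) and (c) follow from the lower bound. ■

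**Lemma 3.3** Let $T\subseteq[0,1]$ be an interval and $\Gamma\ge1$. Suppose that $g(s,\cdot)$ is within $\Gamma\epsilon_k$ of an affine function on $T$. If $t\in T$ and $(s,t)$ lies in a cell $Q$ of depth $k$, then $t$ is within $2^{20}\Gamma h(Q)$ of an end of $T$. Consequently $\{s\}\times T$ meets $O(\Gamma(k+1))$ cells of depth $k$.

*Proof:* If $b$ is the distance from $t$ to the nearer end, then $V_{(s,t)}(b)\le4\Gamma\epsilon_k$. Apply Lemma 3.2(b). It follows that the segment meets $O(\Gamma)$ cells of each height, and there are $O(k+1)$ possible heights. ■

The *gap* of an upper line is the nonnegative convex function $u=\alpha-g(s,\cdot)$. The line *visits* a cell $I\times J$ of depth $k$ if $s\in I$ and $u(t)\le\epsilon_k$ for some $t\in J$. We fix one such $t$ and call it the *witness*. Every row of $S$ visits the root, and a line that visits a cell also visits its parent. By Lemma 3.3, a line visits $O(k+1)$ cells of depth $k$.

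We describe an upper line in a visited cell $Q=I\times J$ by *local data* $(\sigma,\Phi)$. Here $\sigma\in[0,1)$ is the relative position of $s$ in $I$, and $\Phi(\tau)$ is the value of $\alpha-g_Q(s,\cdot)$ at relative position $\tau$ in $J$. The function $\Phi$ is affine. By Lemma 3.2(a) it is at least $-\epsilon_k/16$ on $[-1,2]$ and at most $17\epsilon_k/16$ at the witness. Hence

$$-\epsilon_k/16\le\Phi(\tau)\le3\epsilon_k\qquad(0\le\tau\le1). \tag{2}$$

The local data $(\tau,\Psi)$ of a lower line are defined in the same way, with $\Psi(\sigma)$ the value of $g_Q(\cdot,t)-\beta$. If both lines visit $Q$, then $S(x,y)=\Phi(\tau)+\Psi(\sigma)$.

We cut the tree off at a polynomial depth $L$, chosen as follows. Let $n'$ bound the lengths of the numbers $s$ and $t$ in the rows and columns of $S$. Take a short power of two $\delta$ such that distinct rationals of length at most $n'$ are more than $\delta$ apart. We also require that, for such $s$ and $t$, every piece of $g(s,\cdot)$ or $g(\cdot,t)$ is attained on an interval of length at least $\delta$, and that consecutive slopes differ by at least $\delta$.

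In a cell with both sides at least $\delta$, the values $\Phi(0),\Phi(1),\Psi(0),\Psi(1)$ have length bounded by a polynomial that does not depend on the depth. Choose $L=n^{O(1)}$ so that each such value is either zero or larger than $3\epsilon_L$ in absolute value, and so that $16\epsilon_L<\delta^2$.

Next we compare cells at different depths. Let $K=2^\kappa$ be a parameter, polynomial in $n$, to be fixed in Section 4. In the rest of this section $k\le L$ and $m=\max\{k-\kappa,0\}$, so that $\epsilon_m\le K\epsilon_k$.

**Lemma 3.4** Let an upper line visit cells $Q=I\times J$ and $Q^*$, both of depth between $m$ and $k$. Suppose that their witnesses $t_1,t_2$ satisfy $|t_1-t_2|\le\rho h(Q)$, where $\rho\ge1$. Then $w(Q)=O(\rho K\,w(Q^*))$. Moreover, for every $s_0\in I$ the segment from $(s_0,t_1)$ to $(s_0,t_2)$ meets $O(\rho KL)$ cells of the depth of $Q^*$.

*Proof:* Put $e=g-g_Q$ and $\epsilon=\epsilon_m$, and let $t$ lie between $t_1$ and $t_2$. For $s'\in3I$ the function $e(s',\cdot)$ is concave, and its absolute value is at most $\epsilon/16$ on $3J$. Extrapolating from $t_1$ gives $e(s',t)\le\rho\epsilon$.

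On the line itself we have $e(s,t)=(\alpha(t)-g_Q(s,t))-u(t)$. By (2) the first term is at least $-7\rho\epsilon$, and $u(t)\le\epsilon$ by convexity. Hence $e(s,t)\ge-8\rho\epsilon$.

For any $s'\in3I$, the point $s$ is a convex combination of $s'$ and an end of $3I$, with weight at least $1/3$ on $s'$. Since $e(\cdot,t)$ is convex, it follows that $|e(s',t)|\le27\rho\epsilon$. In particular $H_{(s,t_2)}(w(Q))\le108\rho\epsilon$. The two claims now follow from Lemma 3.2(b) and Lemma 3.3. ■

Let $A$ and $A'$ be cells of depths $k$ and $m$ visited by the same upper line. They are *close* if their witnesses are within $2^{21}K\max\{h(A),h(A')\}$ of each other. For lower lines we use widths instead of heights. Cells that are not close can be told apart by four bits.

**Lemma 3.5** For every upper line and every $k$ there is a power of two $\theta\in[2^{-L-18},1]$ with the following property. If $A$ and $A'$ are not close, then their heights are at most $\theta$, and $\lfloor t/\theta\rfloor\bmod16$ takes different values on them.

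*Proof:* Let $T=\{t\in[0,1]:u(t)\le\epsilon_m\}$. We may assume that some pair is not close. Choose $\theta$ with $|T|/8<\theta\le|T|/4$.

Consider any pair that is not close, and let $\bar h$ be the larger of its two heights. By Lemma 3.3, each witness is within $2^{20}K\bar h$ of an end of $T$. These ends must be different, so the distance between the witnesses is between $|T|/2$ and $|T|$. It therefore lies in $[2\theta,8\theta)$. Also $|T|>2^{21}K\bar h$, which gives $\bar h\le\theta$. ■

Let $\Gamma$ be a power of two. Through a cell $Q'$ draw $\Gamma$ equally spaced vertical lines and $\Gamma$ equally spaced horizontal lines, starting at its lower left corner. A cell $Q$ is a *neighbor* of $Q'$ if it is between 0 and $\kappa$ levels deeper, and some segment on one of these lines joins $Q$ to $Q'$ while meeting at most $\Gamma$ cells of the depth of $Q$. A cell has $(K\Gamma)^{O(1)}$ neighbors, and they can be listed by walking along the lines. The relation need not be symmetric.

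**Lemma 3.6** For a suitable $\Gamma=O(K^4L)$ the following holds. Let $A,A'$ be close cells of an upper line, and let $B,B'$ be close cells of a lower line. Suppose that $A$ and $B$ have depth $k$ and the same shape $w\times h$, and that $A'$ and $B'$ have depth $m$ and the same shape $w'\times h'$. Then $A$ is a neighbor of $A'$, or $B$ is a neighbor of $B'$.

*Proof:* Suppose first that $h\le h'$. Apply Lemma 3.4 with $Q=A'$, $Q^*=A$ and $\rho=O(K)$. It gives $w'=O(K^2w)$. The horizontal sides of $A$ and $A'$ are dyadic intervals containing $s$, so they are nested. The left end $s_0$ of the shorter one therefore lies on one of the vertical lines drawn through $A'$. On this line the two cells are joined by a segment that meets $O(K^2L)$ cells of depth $k$. Thus $A$ is a neighbor of $A'$.

Now suppose that $h>h'$. Lemma 3.4 with $Q=A$ and $Q^*=A'$ gives $w=O(K^2w')$. Hence the witnesses of $B$ and $B'$ are within $O(K^3w')$ of each other. Apply the transposed lemma with $Q=B'$, $Q^*=B$ and $\rho=O(K^3)$. The vertical side of $B'$ is contained in that of $B$. So the lowest horizontal line through $B'$ contains a segment that joins the two cells and meets $O(K^4L)$ cells of depth $k$. ■

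## 4 From Separation to Extended Formulations

In this section we bound the nonnegative rank of $S$. We first express $S$ as a main term plus errors, and then show that the main term absorbs the errors.

Give each cell of depth at most $L$ a *name* of $\ell=O(L)$ bits, consisting of its depth and its corners. Let $\Omega$ be the set of names of the cells visited by rows or columns of $S$. A function of a cell is *easy* if it can be computed within a fixed polynomial time bound, using evaluations of $g$ and $O(\log n)$ bits of advice. The parent, a given child and a given neighbor of a cell are easy functions.

For now, assume that every easy Boolean function on $\Omega$ is $(\Lambda,r)$-stable, where $1\le\Lambda\le n^{O(1)}$ and $\Lambda$ does not depend on $K$. In this section $M\preceq M'$ means that $M'-M$ has nonnegative rank at most $r\,n^{O(1)}$. We shall add polynomially many such inequalities, and multiply them only by matrices of polynomial nonnegative rank.

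It is convenient to imagine that Alice holds the row $x$ and Bob holds the column $y$. A deterministic conversation of $O(\log n)$ bits divides the matrix into polynomially many blocks. The players themselves need not be efficient.

For each row or column, consider the cells it visits together with all their neighbors. There are polynomially many, so their names are distinct modulo some prime $p\le n^{O(1)}$. For each depth $k$, this prime and the number $\theta$ of Lemma 3.5 define the *coloring* of that row or column. The color of a cell $Q$ with lower left corner $(s_Q,t_Q)$ is

$$\big(w(Q),\ h(Q),\ \mathrm{name}(Q)\bmod p,\ \lfloor s_Q/\theta\rfloor\bmod16,\ \lfloor t_Q/\theta\rfloor\bmod16\big).$$

Two cells of depth $k$ *match* if they have the same color under Alice's coloring and also under Bob's. This can be decided with $O(\log n)$ bits of conversation.

Let $\lambda=O(L)$ bound the number of cells of one depth that a line visits. A *pair* is an index $\pi=(k,i,j)$ with $k\le L$ and $i,j\le\lambda$. The number $\Pi$ of pairs does not depend on $K$. Let $A_\pi$ be Alice's $i$th cell of depth $k$, let $B_\pi$ be Bob's $j$th, and put $\epsilon_\pi=\epsilon_k$. Define three matrices, all zero when one of the two cells does not exist:

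- $X_\pi$ is 1 if $A_\pi$ and $B_\pi$ match, and 0 otherwise.
- $\Delta_\pi$ is the Hamming distance between their names.
- $E_\pi=\Phi(\tau)+\Psi(\sigma)$, where $(\sigma,\Phi)$ are Alice's local data in $A_\pi$ and $(\tau,\Psi)$ are Bob's in $B_\pi$.

Thus $E_\pi$ is the slack as the players would compute it if their cells were equal. For the pair of roots we have $X_\pi=1$, $\Delta_\pi=0$ and $E_\pi=S$. Since

$$E_\pi=(1-\tau)\Phi(0)+\tau\Phi(1)+(1-\sigma)\Psi(0)+\sigma\Psi(1),$$

the bounds (2) give $\pm E_\pi\preceq6\epsilon_\pi$.

Stability is used in two ways.

**(S1)** Suppose that on some block an easy function has one constant value at $A_\pi$ and a different constant value at $B_\pi$. Then $1\preceq\Lambda\Delta_\pi$ on that block.

**(S2)** If $\gamma$ is an easy rational function with values in $[-1,1]$, then $\pm(\gamma(A_\pi)-\gamma(B_\pi))\preceq6\Lambda\Delta_\pi$. This is Lemma 2.3.

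When $X_\pi=1$ and the depth is less than $L$, the players try to descend one level, as shown in Figure 1.

```
procedure STEP(π);
  The players announce the grids that subdivide their two cells.
  If the grids differ, then RETURN "fail".

  Alice announces the vertical strip of her grid that contains s.
  Bob announces the horizontal strip of his grid that contains t.
  Let A+ and B+ be the children of the two cells in this position.

  If x does not visit A+, or y does not visit B+, then RETURN "stop".
  If A+ and B+ do not match, then RETURN "fail".
  Otherwise RETURN the pair π' that indexes A+ and B+.
end.
```

Figure 1: One step down the tree.

The conversation takes $O(\log n)$ bits. Let $F_\pi$, $Z_\pi$ and $Y_{\pi\pi'}$ be the 0-1 matrices of the outcomes "fail", "stop" and $\pi'$. Then

$$X_\pi=F_\pi+Z_\pi+\sum_{\pi'}Y_{\pi\pi'},\qquad X_{\pi'}=G_{\pi'}+\sum_\pi Y_{\pi\pi'}. \tag{3}$$

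The first equation holds at depths less than $L$. The second defines $G_{\pi'}$ at positive depths. Put $F_\pi=Z_\pi=0$ at depth $L$, and $G_\pi=0$ at depth 0.

The matrix $G_{\pi'}$ indicates matching cells whose parents do not match, or have different grids, or contain the two cells in different positions. Each of these events, and each failure of STEP, is exhibited by an easy function of the cells. Hence (S1) gives

$$F_\pi\preceq\Lambda X_\pi\Delta_\pi,\qquad G_\pi\preceq\Lambda X_\pi\Delta_\pi. \tag{4}$$

The main term and the error are

$$M=\sum_\pi\epsilon_\pi Z_\pi,\qquad W=\sum_\pi\epsilon_\pi X_\pi\Delta_\pi.$$

**Lemma 4.1** $S\succeq\frac38M-72\Lambda W$.

*Proof:* Multiply the equations (3) by $E_\pi$ and $E_{\pi'}$ respectively, sum each over all pairs, and subtract. This gives

$$S=\sum_\pi Z_\pi E_\pi+\sum_\pi(F_\pi-G_\pi)E_\pi+\sum_{\pi,\pi'}Y_{\pi\pi'}(E_\pi-E_{\pi'})+\sum_{\mathrm{depth}(\pi)=L}X_\pi E_\pi.$$

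We bound the four sums in turn.

*Stops.* Consider a block on which, say, $x$ does not visit $A^+$. Her gap is at least $\epsilon_\pi/2$ along $A^+$. So $\Phi\ge7\epsilon_\pi/16$ at both ends of the strip announced by Bob. The value $\Phi(\tau)$ is a convex combination of these two values, with weights known to Bob. Hence $\Phi(\tau)\succeq7\epsilon_\pi/16$. Similarly (2) gives $\Psi(\sigma)\succeq-\epsilon_\pi/16$. The first sum is therefore $\succeq\frac38M$.

*Failures.* By (4) and $\pm E_\pi\preceq6\epsilon_\pi$, the second sum is $\succeq-12\Lambda W$.

*Descents.* For a cell $Q$ with parent $Q^-$, let $\gamma_c(Q)$ be the value of $g_Q-g_{Q^-}$ at the corner $c$ of $Q$. This is an easy function. By Lemma 3.2(a), its absolute value is at most $\epsilon_j$ if $Q$ has depth $j$. On a block of $Y_{\pi\pi'}$ the two children have the same position in their parents, so

$$E_\pi-E_{\pi'}=\sum_c\mu_c\big(\gamma_c(A_{\pi'})-\gamma_c(B_{\pi'})\big).$$

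Here the $\mu_c$ are the four bilinear interpolation weights of the local coordinates $(\sigma,\tau)$ in the children. They are nonnegative matrices of rank at most one, and their sum is 1. By (S2) and (3), the third sum is $\succeq-6\Lambda W$.

*The last level.* Let $\pi$ have depth $L$, and consider a block of $X_\pi$ on which the common shape of the cells is fixed. If both sides are at least $\delta$, then $E_\pi=0$ by (2) and the choice of $L$. Otherwise we may assume by symmetry that the width is less than $\delta$.

In this case Alice's line can be recovered from her cell. First, $s$ is the only rational of length at most $n'$ in the horizontal side, and it can be found by continued fractions. Second, her gap is at most $4\epsilon_L<\delta^2/4$ at the midpoint $t_0$ of the vertical side. The gap vanishes on an interval of length at least $\delta$ and grows with slope at least $\delta$ outside it. So that interval has $t_0+\delta/3$ or $t_0-\delta/3$ in its interior, and $\alpha$ is the piece of $g(s,\cdot)$ at this point.

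Alice announces the sign. Then $x=f(A_\pi)$ for a fixed easy function $f$. On an arbitrary cell, let $f$ return "none" unless the computation produces an upper line whose local data satisfy (2). Bob announces whether $f(B_\pi)$ is "none". If it is, then (S1) gives $E_\pi\succeq-6\Lambda\epsilon_L\Delta_\pi$.

Otherwise let $(\hat\sigma,\hat\Phi)$ be the local data of $f(B_\pi)$ in $B_\pi$. Then

$$E_\pi=\big[\hat\Phi(\tau)+\Psi(\hat\sigma)\big]+(1-\tau)\big(\Phi(0)-\hat\Phi(0)\big)+\tau\big(\Phi(1)-\hat\Phi(1)\big)+(\sigma-\hat\sigma)\big(\Psi(1)-\Psi(0)\big).$$

The bracket is the true slack between $f(B_\pi)$ and $y$, so it is a nonnegative function of $y$ alone. By (S2) and (2), the other terms together are $\succeq-54\Lambda\epsilon_L\Delta_\pi$. Hence the fourth sum is $\succeq-54\Lambda W$. ■

The next lemma is the purpose of the colors. In particular, it says that players who share a cell cannot have a false match $\kappa$ levels further down.

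**Lemma 4.2** If $\pi$ has depth $k$ and $\pi'$ has depth $m=\max\{k-\kappa,0\}$, then $X_\pi X_{\pi'}\Delta_\pi\preceq\ell\Lambda X_{\pi'}\Delta_{\pi'}$.

*Proof:* It suffices to consider blocks on which $X_\pi=X_{\pi'}=1$. Write $A,B$ for the cells of $\pi$ and $A',B'$ for those of $\pi'$. Since $\Delta_\pi\preceq\ell$, we are done on any block where (S1) applies to $\pi'$. Each player announces whether his or her two cells are close.

Suppose that $A$ and $A'$ are not close. Let $\psi(Q)=\lfloor t_Q/\theta\rfloor\bmod16$, with Alice's $\theta$ for depth $k$. By Lemma 3.5 we have $\psi(A)\ne\psi(A')$. The vertical sides of $B$ and $B'$ are dyadic intervals of length at most $\theta$ that contain Bob's $t$, so $\psi(B)=\psi(B')$. Since $A$ and $B$ match, $\psi(A)=\psi(B)$. Hence $\psi(A')\ne\psi(B')$, and (S1) applies once these values are announced. The case in which $B$ and $B'$ are not close is symmetric.

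In the remaining case Lemma 3.6 applies. By symmetry, assume that $A$ is a neighbor of $A'$. Alice announces its position in the list of neighbors, so that $A=f(A')$ for a fixed easy function $f$. Let $p$ be Bob's prime. He announces whether $f(B')$ exists, and its name modulo $p$. If it does not exist, or if its residue differs from that of $f(A')$, then (S1) applies.

Otherwise $f(B')$ has the same residue as $A$, and hence as $B$. By the choice of $p$, this forces $f(B')=B$. Each bit of the names of $A$ and $B$ is now the same easy function of $A'$ and $B'$. Stability of these $\ell$ bits gives $\Delta_\pi\preceq\ell\Lambda\Delta_{\pi'}$. ■

**Lemma 4.3** The nonnegative rank of $S$ is at most $r\,n^{O(1)}$.

*Proof:* Summing (3) down to depth $m$ and using (4), we get

$$1\preceq\sum_{\mathrm{depth}(\pi')<m}(Z_{\pi'}+\Lambda X_{\pi'}\Delta_{\pi'})+\sum_{\mathrm{depth}(\pi')=m}X_{\pi'}.$$

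Let $\pi$ have depth $k>\kappa$, put $m=k-\kappa$, and multiply by $X_\pi\Delta_\pi$. Use $X_\pi\Delta_\pi\preceq\ell$ in the first sum and Lemma 4.2 in the second. This gives

$$X_\pi\Delta_\pi\preceq\ell\sum_{\mathrm{depth}(\pi')\le m}(Z_{\pi'}+\Lambda X_{\pi'}\Delta_{\pi'}).$$

Every $\pi'$ in this sum satisfies $\epsilon_\pi\le\epsilon_{\pi'}/K$. Therefore $\epsilon_\pi X_\pi\Delta_\pi\preceq(\ell/K)(M+\Lambda W)$. For $k\le\kappa$, Lemma 4.2 applied to the pair of roots shows that $X_\pi\Delta_\pi=0$. Summing over all pairs, we obtain

$$W\preceq\frac{\Pi\ell}K\,(M+\Lambda W).$$

None of $\Pi$, $\ell$ and $\Lambda$ depends on $K$. Let $K$ be the least power of two that is at least $400\Lambda\Pi\ell$. Then $\Lambda W\preceq M/399$, and Lemma 4.1 gives $S\succeq(\frac38-\frac{72}{399})M\succeq0$. ■

We can now prove the main results. In the first, "polynomial time" means polynomial in $n$ and in the length of the query point. The algorithm may be nonuniform, that is, given by Boolean circuits of polynomial size.

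**Theorem 4.4** Let $\mathcal P_n\subseteq\mathbf R^3$ be polytopes whose vertices have rational coordinates of at most $n$ bits. If they have a polynomial time separation algorithm, then $\mathrm{xc}(\mathcal P_n)\le n^{O(\log n)}$.

*Proof:* For rational polyhedra with a known bound on the length of the vertices, separation and linear optimization are polynomial time equivalent [6, Theorem 6.4.9]. To evaluate $g(s,t)$, we optimize over the two parts of $\mathcal P_n$ with $z_1\le s$ and $z_1\ge s$. Hence easy functions have circuits of polynomial size. By Lemma 2.1 we may take $\Lambda=2$ and $r=n^{O(\log n)}$. Apply Lemma 4.3 to each of the six classes of inequalities, and use Yannakakis' theorem. ■

**Theorem 4.5** If a polytope $\mathcal P\subseteq\mathbf R^3$ has $N$ vertices, with rational coordinates of at most $n\ge2$ bits, then $\mathrm{xc}(\mathcal P)\le\sqrt N\,n^{O(1)}$.

*Proof:* There are $O(N)$ rows and columns, and each visits $O(L^2)$ cells. Thus $|\Omega|\le N\,n^{O(1)}$. By Lemma 2.2, every Boolean function on $\Omega$ is stable with $\Lambda=O(\ell^2)$ and $r=\sqrt N\,n^{O(1)}$. Conclude as before. ■

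**Remark:** The exponent $1/2$ cannot be lowered. A pyramid over one of the polygons of [5] has coordinates of $O(\log N)$ bits and extension complexity $\Omega(\sqrt{N/\log N})$.

**Remark:** The factor $\log n$ in the exponent of Theorem 4.4 comes only from Lemma 2.1. Dimension three is used in representing both vertices and facets by lines, which is what makes the lists of visited cells short.

## 5 Applications

In this section we apply Theorem 4.4. We start with projections like those in [15], but taken from polytopes that need not have small formulations themselves.

**Corollary 5.1** Consider a class of 0-1 polytopes $\mathcal Q\subseteq\mathbf R^m$ over which linear optimization takes time polynomial in $m$, such as the matching polytopes. Let $C$ be a rational $3\times m$ matrix of total length $n\ge m$. Then the image of $\mathcal Q$ under $C$ has extension complexity $n^{O(\log n)}$.

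*Proof:* The vertices of the image are short. Linear optimization over it reduces to linear optimization over $\mathcal Q$, so by [6] it has a polynomial time separation algorithm. Apply Theorem 4.4. ■

**Corollary 5.2** Let $\mathcal K\subseteq\mathbf R^3$ be a fixed compact convex set with the origin in its interior. Suppose that it has an exact separation algorithm that runs in polynomial time on rational points. For large integers $R$, the convex hull $\mathcal P_R$ of the integer points in $R\mathcal K$ has extension complexity $(\log R)^{O(\log\log R)}$. For small $\epsilon>0$, some polytope between $(1-\epsilon)\mathcal K$ and $\mathcal K$ has extension complexity $(\log\frac1\epsilon)^{O(\log\log(1/\epsilon))}$.

*Proof:* In fixed dimension, Lenstra's method finds an integer point in a bounded convex set given by a separation oracle, or shows that there is none, in polynomial time; see [12] and [6, Section 6.7]. With binary search on the objective value, it optimizes over $\mathcal P_R$. The first claim follows as in Corollary 5.1.

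For the second, choose $c$ with $[-1,1]^3\subseteq c\mathcal K$. Every point of $(R-c)\mathcal K$ lies in a unit lattice cube whose corners are in $R\mathcal K$. Hence $(1-c/R)\mathcal K\subseteq\mathcal P_R/R\subseteq\mathcal K$. Take $R=\lceil c/\epsilon\rceil$. ■

For the unit ball, $\mathcal P_R$ has $\Theta(R^{3/2})$ vertices [2]. The second part of the corollary gives an approximation like that of Ben-Tal and Nemirovski [3], with a somewhat larger size, for bodies that have no symmetry.

The lower bound of [5] for polygons with short coordinates is proved by counting and does not exhibit a polygon. Our last corollary shows what an explicit example in three dimensions would entail.

**Corollary 5.3** Let $\mathcal P_n\subseteq\mathbf R^3$ be polytopes whose vertices have rational coordinates of at most $n$ bits and can be listed in time $2^{n^{O(1)}}$. If $\mathrm{xc}(\mathcal P_n)$ is not bounded by $n^{O(\log n)}$, then some problem in EXP has no circuits of polynomial size.

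*Proof:* Given $n$ in unary and a rational point, the separation problem for $\mathcal P_n$ can be solved in exponential time from the list of vertices, with an answer of polynomial length. If every problem in EXP had circuits of polynomial size, then so would each bit of this answer. Theorem 4.4 would then apply. ■

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[2] I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312:167–181, 1998.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] U. Feige and J. Kilian. Making games short. In *Proc. 29th ACM Symposium on Theory of Computing*, 1997.

[5] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48:658–668, 2012.

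[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

[8] P. Hrubeš and N. Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. *Discrete & Computational Geometry*, 70:268–278, 2023.

[9] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *Proc. Innovations in Theoretical Computer Science*, 2016.

[10] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *Proc. 46th ACM Symposium on Theory of Computing*, 2014.

[11] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022. arXiv:2006.08836.

[12] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

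[13] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[14] B. S. Majewski, N. C. Wormald, G. Havas, and Z. J. Czech. A family of perfect hashing methods. *The Computer Journal*, 39:547–554, 1996.

[15] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. Technical Report 866, School of Operations Research and Industrial Engineering, Cornell University, 1989.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] P. Rosenstiehl and R. E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete & Computational Geometry*, 1:343–353, 1986.

[18] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

[19] Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
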